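\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\prior}{p_{\mathrm{prior}}}

\title{\textbf{From Score Approximation to Distribution Approximation without Stochastic Calculus}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Truong states that a diffusion model with a suitable neural score reproduces the data distribution in Kullback--Leibler (KL) divergence, up to the mismatch of its prior and an arbitrarily small further error. The usual argument reverses the forward process in time and compares two path measures by Girsanov's theorem. We give a direct proof with the same constant. A short forward step followed by a step of the sampler is nearly a Langevin step, because the forward drift cancels. Translating one Gaussian vector turns the learned score in this step into the true score, and the cost of the translation is the score matching loss. The proof uses no time reversal theorem, no path measures, no It\^o formula and no partial differential equation. An explicit family of networks replaces Hornik's theorem and also yields the Novikov condition asserted in the conclusion.
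\end{abstract}

\tableofcontents

\newpage

\section{Introduction}

A score-based diffusion model adds noise to data, producing densities $p_t$, and then generates samples by running a second diffusion backwards in time. The second diffusion is steered by a neural network $s_\theta$ that stands in for the \emph{score function}
\[
s(x,t)=\nabla_x\log p_t(x).
\]
Let $\mu$ be the law of the data and $\mu_\theta$ the law of the generated sample. The main theorem of Truong \cite[Theorem~1]{Truong} provides, for each $\varepsilon>0$, a network with squared $L^2$ score error below $\varepsilon$ and
\[
\KL(\mu\|\mu_\theta)<\delta+\frac12g_{\max}^2\varepsilon .
\]
Here $\delta$ bounds $\KL(p_T\|\prior)$ and $g_{\max}$ is the maximum of the diffusion coefficient. Our aim is to prove this theorem with calculus in $\R^d$ and basic probability. There are two steps.

First, we fix a test function $\varphi$ and let $e^{u_t(x)}$ be the mean of $e^\varphi$ at the output of the sampler started from $x$ at time $t$. Running the forward process $X$ for a short time and the sampler back again sends $X_t$ approximately to
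\[
X_t+v\,s_\theta(X_t,t)+\mathcal N(0,2vI),
\]
where $v$ is the variance of the noise added in each direction. With $s$ in place of $s_\theta$, this step preserves $p_t$ to first order. Exchanging the two scores costs $\frac v2|s_\theta-s|^2$, by Jensen's inequality. Adding up these costs bounds $\E\varphi(X_0)-\E u_T(X_T)$.

Second, we take the supremum over $\varphi$, which gives the KL bound. It then remains to choose the network.

Section~2 describes earlier work. Sections~3 and~4 give the setting and the hypotheses. Sections~5 and~6 carry out the two steps, Section~7 proves the theorem, and Section~8 comments on its scope.

\section{Related Work}

\paragraph{Proofs on Path Space.}
The inequality behind the theorem, Proposition~\ref{prop:kl} below, appears in Song, Durkan, Murray and Ermon \cite[Theorem~1]{Song}. Theirs is the simplest earlier proof that we know, and \cite{Truong} takes the same route. It combines time reversal of diffusions \cite{Anderson,HP}, Girsanov's theorem, the chain rule for relative entropy and data processing. An additional localization removes the need for Novikov's condition \cite{Chen}. The likelihood bound of Huang, Lim and Courville \cite{Huang} rests on the Feynman--Kac formula and Girsanov's theorem.

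\paragraph{Proofs by Partial Differential Equations.}
One can instead differentiate the relative entropy of two solutions of Fokker--Planck equations \cite{BRS,WZ}. The formal calculation is brief, but justifying it requires regularity of the generated density and control at infinity. The closest method to ours is the dual calculation used by Qian, Ren and Wang \cite{QRW}, who differentiate the logarithm of one diffusion semigroup along another diffusion. Mimikos-Stamatopoulos, Zhang and Katsoulakis \cite{MZK} use the backward Kolmogorov equation to obtain Wasserstein and total variation bounds for score-based models. Our function $u_t$ is the logarithmic transform familiar from stochastic control \cite{Fleming,BD}. We need only its boundedness, continuity and Lipschitz property, together with the Markov property of the sampler.

\paragraph{Langevin Steps and Gaussian Shifts.}
The observation that a forward step and a reverse step compose to a Langevin step is the theme of the exposition by Zheng and Lan \cite{ZL}, who use it to derive the reverse equation informally. Gaussian shifts are a standard discrete substitute for Girsanov's theorem; Altschuler and Chewi \cite{AC} combine shifts with local error estimates. Reeves and Pfister \cite{RP} give an elementary analysis of discrete-time samplers, using a comparison process with an explicit Gaussian convolution structure.

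\paragraph{Universal Approximation.}
The network in \cite{Truong} comes from Hornik's theorem \cite{Hornik}. We use the old observation that two hidden layers can imitate the indicator of a box; see, for example, \cite{Lippmann}.

\paragraph{Our Contribution.}
Neither the inequality nor these individual devices are new. What we add is their combination into a rigorous proof for the continuous-time sampler with an arbitrary Lipschitz drift. The true reverse process never appears, and no density of the sampler is differentiated. We also verify Novikov's condition for the chosen network, which \cite{Truong} takes for granted in its final proof.

\section{Background}

\subsection{Forward Diffusion Process}

Let $g:[0,T]\to(0,\infty)$ be continuous, with maximum $g_{\max}$, and let $N_t=\int_0^tg\,dW$. All we need about $N$ is that it has continuous paths and independent increments, with $N_t-N_r\sim\mathcal N\bigl(0,(\int_r^tg^2)I\bigr)$. The forward equation $dX_t=f(X_t,t)\,dt+g(t)\,dW_t$ in $\R^d$ means
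\begin{equation}\label{eq:X}
X_t=X_0+\int_0^tf(X_w,w)\,dw+N_t,
\end{equation}
where $X_0\sim\mu$ is independent of $N$. As in \cite{Truong}, $X_t$ is taken to have a positive $C^1$ density $p_t$, with score $s=\nabla_x\log p_t$. We write $d\nu=p_t(x)\,dx\,dt$ for the finite measure that \cite{Truong} also denotes by $\mu$, and $\|\cdot\|$ for the norm of $L^2(\nu)^d$.

\subsection{Reverse-Time Diffusion}

Given a learned score $s_\theta$, put $b=f-g^2s_\theta$. Let $N'$ be a copy of $N$ independent of $(X_0,N)$. The sampler started from $x$ at time $t$ is the solution of
\begin{equation}\label{eq:Y}
Y_r^{x,t}=x-\int_r^tb(Y_w^{x,t},w)\,dw+N'_t-N'_r,\qquad 0\le r\le t.
\end{equation}
The generated law $\mu_\theta$ is the law of $Y_0^{x,T}$ when $x$ is drawn independently from $\prior$. For the drifts considered below, Picard iteration solves \eqref{eq:X} and \eqref{eq:Y} uniquely for every continuous noise path.

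\subsection{Problem Formulation}

We want to bound $\KL(\mu\|\mu_\theta)$ in terms of the score matching loss
\[
J(s_\theta)=\frac12\int_0^Tg^2(t)\,\E|s_\theta(X_t,t)-s(X_t,t)|^2\,dt
\le\frac12g_{\max}^2\|s_\theta-s\|^2,
\]
and to find a network for which the right side is small.

\section{Assumptions}

Call a Borel vector field on $\R^d\times[0,T]$ \emph{regular} if it is Lipschitz in $x$, uniformly in $t$, and bounded on $\{0\}\times[0,T]$. A \emph{network} is a finite feedforward network with input $(x,t)$ whose activations are $C^1$ with bounded derivative. Every network is regular.

\begin{assumption}[Regularity]\label{ass:reg}
The fields $f$ and $s$ are regular, and $s\in L^2(\nu)^d$.
\end{assumption}

These are the conditions of \cite{Truong}, where continuity of $g$ and boundedness at $x=0$ enter through Lemma~1.

\begin{assumption}[Novikov Condition]\label{ass:nov}
At least one network $s_0$ satisfies
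\begin{equation}\label{eq:nov}
\E\exp\Bigl(\frac12\int_0^Tg^2(t)\,|s_0(X_t,t)-s(X_t,t)|^2\,dt\Bigr)<\infty .
\end{equation}
\end{assumption}

In \cite{Truong} this expectation is written under the law of the true reverse process, which is the law of $X$. The condition occurs there both as a hypothesis, before a network has been chosen, and as a property of the chosen network. Assumption~\ref{ass:nov} is the weakest possible reading of that hypothesis, since the conclusion implies it. We use it only to obtain that part of the conclusion.

\section{Score Approximation to Test Function Bounds}

In this section and the next, Assumption~\ref{ass:reg} holds and $s_\theta$ is any regular field in $L^2(\nu)^d$. Let $L$ be a Lipschitz constant of $b$ in $x$. Fix a bounded Lipschitz function $\varphi:\R^d\to\R$ and define
\[
u_t(x)=\log\E\exp\varphi(Y_0^{x,t}),\qquad\text{so that }u_0=\varphi .
\]

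\begin{lemma}\label{lem:u}
The function $u_t(x)$ is bounded, continuous in $t$, and Lipschitz in $x$ uniformly in $t$. For $r\le t$,
\begin{equation}\label{eq:markov}
u_t(x)=\log\E\exp u_r(Y_r^{x,t}).
\end{equation}
\end{lemma}

\begin{proof}
Clearly $|u_t|\le\sup|\varphi|$. Gr\"onwall's inequality gives $|Y_0^{x,t}-Y_0^{y,t}|\le e^{LT}|x-y|$ for every noise path, whence the Lipschitz bound. By uniqueness, $Y_0^{x,t}=Y_0^{y,r}$ at $y=Y_r^{x,t}$. This gives \eqref{eq:markov}, because the increments of $N'$ on $[0,r]$ and on $[r,t]$ are independent. It also gives $|Y_0^{x,t}-Y_0^{x,r}|\le e^{LT}|Y_r^{x,t}-x|$, which tends to $0$ with $t-r$. Continuity follows by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\xi,\xi'\sim\mathcal N(0,vI)$ be independent, with $v>0$.
\begin{enumerate}
\item[(i)] For every bounded Borel function $G$ and every $a\in\R^d$,
\[
\log\E e^{G(\xi')}\ge\E G(\xi'+a)-\frac{|a|^2}{2v}.
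\]
\item[(ii)] Let $X$ be independent of $(\xi,\xi')$, with a positive $C^1$ density $p$, and suppose that $S=\nabla\log p(X)$ is square integrable. If $U$ is smooth and its derivatives of orders $0$ to $4$ are bounded by $M$, then
\[
|\E U(X+vS+\xi+\xi')-\E U(X)|\le C_dM\,v^2(1+\E|S|^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Translating the Gaussian integral gives
\[
\E e^{G(\xi')}=\E\exp\Bigl(G(\xi'+a)-\frac{a\cdot\xi'}v-\frac{|a|^2}{2v}\Bigr).
\]
Apply Jensen's inequality.

(ii) Odd Gaussian moments vanish, so Taylor's formula gives $\E U(y+\xi+\xi')=U(y)+v\Delta U(y)+O(Mv^2)$. Put $y=X+vS$ and expand around $X$. Up to the stated error, the difference of expectations is
\[
v\,\E\bigl[S\cdot\nabla U(X)+\Delta U(X)\bigr]=v\int\operatorname{div}(p\nabla U)\,dx .
\]
This is zero, since $p\nabla U$ and its divergence are integrable.
\end{proof}

\begin{proposition}[Test Function Bound]\label{prop:test}
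\[
\boxed{\E\varphi(X_0)\le\E u_T(X_T)+J(s_\theta).}
\]
\end{proposition}

\begin{remark}
The auxiliary vector $Z$ in the proof serves only to smooth $u_t$, so that Lemma~\ref{lem:gauss}(ii) applies.
\end{remark}

\begin{proof}
Let $Z$ be independent of everything else, with a smooth density supported in $\{|z|\le\eta\}$. Set
\[
U_t(x)=\E u_t(x+Z),\qquad F(t)=\E U_t(X_t),\qquad S_t=s(X_t,t),\qquad \hat S_t=s_\theta(X_t,t).
\]
Then $F$ is continuous, and each derivative of $U_t$ is bounded uniformly in $t$. Take $0\le t<t+h\le T$ with $Lh\le\frac12$, and write
\[
v=\int_t^{t+h}g^2(w)\,dw,\qquad m=\int_t^{t+h}g^2(w)\hat S_w\,dw,\qquad
\xi=N_{t+h}-N_t,\qquad \xi'=N'_{t+h}-N'_t .
\]
Constants below do not depend on $t$ or $h$, and only $C_\eta$ depends on $\eta$.

\emph{The round trip.} Let $Y$ be the sampler started from $X_{t+h}+Z$ at time $t+h$. Subtracting \eqref{eq:X} from \eqref{eq:Y} gives $Y_r-X_r=A_r+R_r$ for $r\in[t,t+h]$, where
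\begin{align*}
A_r&=Z+\int_r^{t+h}g^2(w)\hat S_w\,dw+(N_{t+h}-N_r)+(N'_{t+h}-N'_r),\\
R_r&=\int_r^{t+h}\bigl(b(X_w,w)-b(Y_w,w)\bigr)\,dw .
\end{align*}
We have $\sup_r|R_r|\le L\int_t^{t+h}|A_w|\,dw+\frac12\sup_r|R_r|$, and $\E|A_w|\le\eta+C\sqrt h$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:trip}
Y_t=X_t+Z+m+\xi+\xi'+R_t,\qquad \E|R_t|\le Ch(\eta+\sqrt h).
\end{equation}

\emph{One step.} Let $\E'$ denote expectation over $N'$ alone. For almost every $t$ we have $\E|S_t|^2<\infty$, and then
\begin{align*}
F(t+h)&=\E\log\E'\exp u_t(Y_t)\\
&\ge\E\log\E'\exp u_t(X_t+Z+m+\xi+\xi')-Ch(\eta+\sqrt h)\\
&\ge\E U_t(X_t+vS_t+\xi+\xi')-\frac{\E|vS_t-m|^2}{2v}-Ch(\eta+\sqrt h)\\
&\ge F(t)-\frac{\E|vS_t-m|^2}{2v}-Ch(\eta+\sqrt h)-C_\eta h^2(1+\E|S_t|^2).
\end{align*}
The first line is \eqref{eq:markov}. The second follows from \eqref{eq:trip}, because $u_t$ is bounded and Lipschitz, and $\exp$ and $\log$ are Lipschitz on the ranges that occur. The third is Lemma~\ref{lem:gauss}(i) with $a=vS_t-m$, which does not depend on $N'$. The fourth is Lemma~\ref{lem:gauss}(ii).

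\emph{Adding up.} Divide by $h$ and integrate over $t\in[0,T-h]$:
\[
\frac1h\int_0^hF-\frac1h\int_{T-h}^TF
\le\int_0^{T-h}\frac v{2h}\,\E\Bigl|S_t-\frac mv\Bigr|^2dt+C(\eta+\sqrt h)+C_\eta h .
\]
Let $h\to0$. Then $v/h\to g^2(t)$ uniformly. Also $m/v$ is an average of $\hat S$ over $[t,t+h]$ with density at most $C/h$, so $m/v-\hat S_t\to0$ in $L^2(dt\otimes\mathbb P)$, by continuity of translations in $L^2$. Thus $F(0)-F(T)\le J(s_\theta)+C\eta$. Since $|U_t-u_t|\le C\eta$, letting $\eta\to0$ finishes the proof.
\end{proof}

\section{Test Function Bounds to Distribution Approximation}

We recall the variational formula of Donsker and Varadhan \cite{DV}, with its usual proof.

\begin{lemma}\label{lem:dv}
For probability measures $\alpha,\beta$ on $\R^d$,
\[
\KL(\alpha\|\beta)=\sup\Bigl\{\int\varphi\,d\alpha-\log\int e^\varphi\,d\beta:\ \varphi\text{ bounded and Lipschitz}\Bigr\}.
\]
\end{lemma}

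\begin{proof}
We may allow all bounded Borel $\varphi$, since each is an $(\alpha+\beta)$-a.e.\ limit of uniformly bounded Lipschitz functions. If $\beta(B)=0<\alpha(B)$ for some $B$, the functions $n\mathbf 1_B$ show that both sides are infinite. Otherwise let $\rho=d\alpha/d\beta$. Jensen's inequality gives $\int(\varphi-\log\rho)\,d\alpha\le\log\int e^\varphi\,d\beta$, and the truncations of $\log\rho$ to $[-n,n]$ attain $\KL(\alpha\|\beta)$ in the limit.
\end{proof}

\begin{proposition}\label{prop:kl}
\[
\boxed{\KL(\mu\|\mu_\theta)\le\KL(p_T\|\prior)+J(s_\theta).}
\]
\end{proposition}

\begin{proof}
By definition, $\int e^{u_T}\,d\prior=\int e^\varphi\,d\mu_\theta$. Proposition~\ref{prop:test} and Lemma~\ref{lem:dv}, applied to $u_T$, therefore give
\[
\int\varphi\,d\mu-\log\int e^\varphi\,d\mu_\theta
\le\E u_T(X_T)-\log\int e^{u_T}\,d\prior+J(s_\theta)
\le\KL(p_T\|\prior)+J(s_\theta).
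\]
Take the supremum over $\varphi$.
\end{proof}

\section{From Score Approximation to Distribution Approximation}

Let $\sigma(y)=\log(1+e^y)$ be the softplus activation.

\begin{lemma}\label{lem:net}
The softplus networks $k$ with two hidden layers and $\sup_{x,t}(1+|x|)\,|k(x,t)|<\infty$ are dense in $L^2(\nu)^d$.
\end{lemma}

\begin{proof}
These networks form a vector space, and indicators of bounded boxes span a dense subspace of $L^2(\nu)$. So it suffices to approximate the indicator of a box $B=\prod_{j=1}^{d+1}[a_j,c_j]$ in the variable $z=(x,t)$. The function $\tau(y)=\sigma(y+1)-\sigma(y)$ satisfies $0<\tau(y)\le\min(1,e^{y+1})$ and tends to $1$ at $+\infty$. Put
\[
k_n(z)=\tau\Bigl(n-n\sum_{j=1}^{d+1}\bigl[\sigma(n(a_j-z_j))+\sigma(n(z_j-c_j))\bigr]\Bigr).
\]
In the interior of $B$ the sum tends to $0$, so $k_n\to1$. Since $\sigma(y)\ge\max(y,0)$, we have $k_n(z)\le\exp(n+1-n^2\operatorname{dist}(z,B))$. Thus each $k_n$ decays exponentially, and $k_n\to0$ outside $B$. As $\nu(\partial B)=0$, dominated convergence gives $k_n\to\mathbf 1_B$ in $L^2(\nu)$.
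\end{proof}

\begin{theorem}[{Approximation of Reverse Diffusion Models \cite[Theorem~1]{Truong}}]\label{thm:main}
Suppose that Assumption~\ref{ass:reg} holds and that $\KL(p_T\|\prior)\le\delta<\infty$. For each $\varepsilon>0$ there is a network $s_\theta$, Lipschitz in $x$ uniformly in $t$, with
\begin{equation}\label{eq:main}
\boxed{\|s_\theta-s\|^2<\varepsilon
\qquad\text{and}\qquad
\KL(\mu\|\mu_\theta)<\delta+\frac12g_{\max}^2\varepsilon .}
\end{equation}
If Assumption~\ref{ass:nov} also holds, $s_\theta$ can be chosen to satisfy Novikov's condition \eqref{eq:nov} as well.
\end{theorem}

\begin{remark}[Comparison with Existing Proofs]
Once the time reversal theorem and Girsanov's theorem are granted, the path-space proof takes only a few lines. The simplification here is that both theorems are dispensed with, along with the stochastic calculus on which they rest. Section~5 does their work using the inequalities of Gr\"onwall and Jensen, a Taylor expansion and one integration by parts. It does not recover the identity for path measures in \cite[Proposition~1]{Truong}, which the theorem does not require.
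\end{remark}

\begin{proof}
Take $s_0$ from Assumption~\ref{ass:nov} if that assumption is made, and $s_0=0$ otherwise. In both cases $s-s_0\in L^2(\nu)^d$; in the first case this follows from \eqref{eq:nov} and $\min g>0$. Lemma~\ref{lem:net} gives $k$ such that the network $s_\theta=s_0+k$ satisfies $\|s_\theta-s\|^2<\varepsilon$. Then $J(s_\theta)<\frac12g_{\max}^2\varepsilon$, and Proposition~\ref{prop:kl} gives \eqref{eq:main}.

Regularity gives $|s_0-s|\le C(1+|x|)$, while $|k|\le C/(1+|x|)$. Hence $|s_\theta-s|^2\le|s_0-s|^2+3C^2$ everywhere, and \eqref{eq:nov} passes from $s_0$ to $s_\theta$.
\end{proof}

If $s_0$ is a softplus network, so is $s_\theta$: the identity $\sigma(y)-\sigma(-y)=y$ lets us add networks of different depths. The statement in \cite{Truong} does not fix the depth, but its proof uses one hidden layer. That architecture is also available, by the same appeal to Hornik's theorem.

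\begin{corollary}\label{cor:shallow}
Under the hypotheses for \eqref{eq:main}, let $\psi$ be any non-affine $C^1$ activation with bounded derivative. Then \eqref{eq:main} holds for some bounded $\psi$-network with one hidden layer. If some $\psi$-network $s_0$ with one hidden layer satisfies \eqref{eq:nov} with $\frac12$ replaced by a larger constant, then one such network satisfies both \eqref{eq:main} and \eqref{eq:nov}.
\end{corollary}

\begin{proof}
For some $a$, the bounded function $\tau(y)=\psi(y+a)-\psi(y)$ is nonconstant; otherwise $\psi-\psi(0)$ would be additive and continuous, hence linear. Hornik's theorem \cite{Hornik} states that for a continuous, bounded, nonconstant $\tau$, the functions $z\mapsto\tau(w\cdot z+c)$ span a dense subspace of $L^2$ of any finite Borel measure on $\R^{d+1}$. So bounded $\psi$-networks $k$ with one hidden layer are dense in $L^2(\nu)^d$. Use them in place of Lemma~\ref{lem:net}, with $s_0=0$ for the first claim. For the second, take $\kappa>0$ small in
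\[
|s_0+k-s|^2\le(1+\kappa)|s_0-s|^2+(1+\kappa^{-1})\sup|k|^2. \qedhere
\]
\end{proof}

Affine activations must be excluded, as they produce only affine networks.

\section{Extensions and Future Directions}

\subsection{Weaker Assumptions}

Regularity of the true score was used only to transfer Novikov's condition. Proposition~\ref{prop:kl} and the bounds \eqref{eq:main} therefore hold whenever $f$ is regular, $p_t$ is positive and $C^1$ for almost every $t$, and $s\in L^2(\nu)^d$. No moments of $\mu$ and no continuity of $f$ in time are needed, because $f$ enters \eqref{eq:trip} only through its Lipschitz constant.

\subsection{Remaining Questions}

The round trip \eqref{eq:trip} relies on additive noise, and we have not treated diffusion coefficients that depend on the state. We also do not know whether the second claim of Corollary~\ref{cor:shallow} holds with the constant $\frac12$ itself. Theorem~\ref{thm:main} reaches that constant because a second hidden layer allows the correction $k$ to decay at infinity.

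\end{document}
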